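# Sharp worst-case horizons for performance and stability in transient average constrained economic MPC without terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the prediction horizon of economic model predictive control (MPC) without terminal conditions must grow with the window length $T$ of transient average constraints. We consider strictly dissipative problems with polynomial dissipation rate and linear growth and controllability bounds whose constants do not depend on $T$. For quadratic dissipation and small $\varepsilon$, the worst-case horizon has order $T^{3/2}/\varepsilon$ for an average performance loss $\varepsilon$, and order $T^{7/2}/\varepsilon^4$ for practical asymptotic stability with radius $\varepsilon$. Matching bounds are proved for every dissipation exponent $\omega\ge2$. The lower bounds use linear systems with eight average constraints and a nonconvex piecewise linear cost that depends on $T$ and on the horizon.

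## 1. Introduction

**Motivation:** A transient average constraint limits the mean of an output over every $T$ consecutive time steps. It is natural to expect that a prediction horizon $N$ covering a fixed large number of such windows gives good closed-loop behavior. We show that this is false without terminal conditions, and we find the correct worst-case scaling.

**Related work:** Performance and practical stability of economic MPC (EMPC) without terminal conditions were established by Grüne (2013) and Grüne and Stieler (2014). Exponential turnpike estimates are due to Damm et al. (2014). For positive definite costs, horizon bounds that hold over a class of controllable systems are studied by Grüne et al. (2010).

Müller et al. (2014) introduced transient average constraints, using terminal conditions. Rosenfelder, Köhler and Allgöwer (2020), cited below as [RKA], removed these conditions. They prove a turnpike property at $T$ consecutive instants, a performance bound and practical stability. Their theorems require $N>T^2$ and give errors that vanish as $N\to\infty$, without lower bounds.

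Our examples use an idea of Müller and Grüne (2016, Ex. 4), see also Schwenkel et al. (2022). When periodic operation is optimal, MPC may wait forever in order to end its prediction at a favorable phase. In our examples a steady-state is optimal, and the periodic behavior is imposed by the memory of the constraints.

**Contribution:** For dissipation of order $r^\omega$ with $\omega\ge2$, put

$$\delta:=T^{1/\omega}\,(T/N)^{1/(\omega-1)},\qquad R:=\big(T\delta^{1/\omega}\big)^{1/\omega}.$$

For $\omega=2$ this gives $\delta=T^{3/2}/N$ and $R=(T^{7/2}/N)^{1/4}$. Under Assumptions 1–3 below, the turnpike radius and the average loss are $O(\delta)$ when $\delta$ is small, and the stability radius is $O(R)$ when $R$ is small.

Our main result, Theorem 4, gives matching examples for all $T\ge4$ and $N\ge4T$. They also satisfy all six assumptions of [RKA], so they limit any improvement of the turnpike, performance and stability theorems of that paper. Our assumptions are quantitative and are not implied by those of [RKA].

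**Outline:** Section 2 states the problem. Sections 3–5 prove the upper bounds, Section 6 constructs the examples, and Section 7 concludes.

**Notation:** We write $|\cdot|$ for the maximum norm and $\mathbf 1$ for the vector of ones. Vector inequalities are componentwise, and intervals of time instants contain integers only. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\omega$ and on the constant $L$ below.

## 2. Preliminaries and problem setup

**Problem setup:** Consider $x_{k+1}=f(z_k)$ with $z_k=(x_k,u_k)\in\mathbb Z\subseteq\mathbb X\times\mathbb U$, stage cost $\ell$ and outputs $h_k=h(z_k)$. Let $T\ge2$. The extended state is $\chi_k=(x_k,H_k)\in\mathbb X\times\mathbb H$, where $H_k=(h_{k-T+1},\dots,h_{k-1})$. The set $\mathbb H$ consists of all histories whose entries lie between the componentwise minimum and maximum of $h$.

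A trajectory $z_0,\dots,z_{N-1}$ in $\mathbb Z$ is *admissible* from $\chi_0$ if

$$\sum_{k=t-T+1}^{t}h_k\le0\qquad\text{for all }t\in[0,N-1].\tag{1}$$

We call the index sets in (1) *windows*. Let $V_N(\chi)$ be the minimum of $\sum_{k=0}^{N-1}\ell(z_k)$ over the trajectories admissible from $\chi$. The MPC scheme repeatedly applies the first input of a minimizer. We do not assume unique minimizers, and all results hold for every selection.

Fix $\omega\ge2$ and $L\ge1$, and let $\rho(r):=\min\{r,r^\omega\}$. The optimal steady-state is the origin, where all average constraints are active.

**Assumption 1.** The set $\mathbb Z\ni0$ is compact. The maps $f:\mathbb Z\to\mathbb X$, $\ell$ and $h$ are continuous, with $f(0)=0$, $|\ell(z)|\le L|z|$, $|h(z)|\le L|z|$ and $h(z)\le L\mathbf 1$.

**Assumption 2.** There are a continuous $\lambda$ with $|\lambda(x)|\le L\min\{1,|x|\}$ and a vector $\bar\lambda\ge0$ with $\bar\lambda^\top\mathbf 1\le L$ such that, on $\mathbb Z$,

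$$\ell(z)+\lambda(x)-\lambda(f(z))+\bar\lambda^\top h(z)\ge\rho(|z|)/L.$$

**Assumption 3.** (a) From every $\chi\in\mathbb X\times\mathbb H$ there are admissible trajectories of every length with cost at most $LT$.

(b) There is an integer $d\in[1,L]$ with the following property. For $0\le\eta\le1/L$, $x,x'\in\mathbb X$ with $|x|,|x'|\le\eta$, and $n\ge d$, some $n$-step trajectory in $\mathbb Z$ from $x$ to $x'$ satisfies $|z_k|\le L\eta$ and $h_k\le-\eta\mathbf 1$ throughout.

**Definitions:** The origin is *practically asymptotically stable with radius* $\varepsilon$ if some $\beta\in\mathcal{KL}$ satisfies $|\chi_k|\le\max\{\beta(|\chi_0|,k),\varepsilon\}$ along all closed-loop trajectories. We abbreviate $\rho_k:=\rho(|z_k|)$ and $T_0:=\max\{T,d\}\le LT$.

Sum Assumption 2 over $[s,t-1]$ along an admissible trajectory. By (1), all outputs except the last $(t-s)\bmod T$ can be discarded. Hence

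$$\frac1L\sum_{k=s}^{t-1}\rho_k\le\sum_{k=s}^{t-1}\ell(z_k)+\Gamma(s,t),\tag{2}$$

where $\Gamma(s,t)\le CT$ and, if $t\ge T$, also

$$\Gamma(s,t)\le C\Big(|x_s|+|x_t|+\sum_{k=t-T}^{t-1}|z_k|\Big).\tag{3}$$

Together with Assumption 3(a), this gives $|V_N|\le CT$, and $\sum_k\rho_k\le CT$ along optimal trajectories.

## 3. Turnpike properties

We first identify instants at which a trajectory can be cut. An instant $t\in[T,N-T]$ is *$\eta$-quiet* if

$$\sum_{k=t}^{t+j-1}|z_k|\le j\eta\quad\text{and}\quad\sum_{k=t-j}^{t-1}|z_k|\le j\eta\qquad\text{for all }j\in[1,T].$$

The next lemma uses the covering argument of the Hardy–Littlewood maximal inequality.

**Lemma 1.** Let $I\subseteq[0,N-1]$ be an interval of $3T$ instants with $\sum_I\rho_k\le T\theta^\omega$, where $0\le\theta\le1$. Then $\sum_I|z_k|\le4T\theta$, and the middle third of $I$ contains an $8\theta$-quiet instant.

*Proof.* We may assume $\theta>0$. The first claim follows from $r\le\theta+\theta^{1-\omega}\rho(r)$.

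Consider the instants of the middle third that violate the forward condition. Selecting greedily from the left, we cover them by disjoint subintervals of $I$ on which the mean of $|z_k|$ exceeds $8\theta$. Hence there are fewer than $T/2$ of them. The same argument from the right applies to the backward condition. ∎

**Lemma 2.** Let Assumptions 1 and 3 hold. Let $z,z'$ be admissible trajectories with $\eta$-quiet instants $s$ and $t$, respectively, where $\eta\le L^{-2}$. For every $n\ge2T_0$, one can join $z_0,\dots,z_{s-1}$ to $z'_t,z'_{t+1},\dots$ by $n$ steps of total cost at most $CT\eta$, so that the result is admissible from the initial state of $z$.

*Proof.* Use Assumption 3(b) with parameter $L\eta$ to reach the origin in $T_0$ steps. Rest there, and then reach $x'_t$ in $T_0$ steps. The cost is at most $CT\eta$.

All inserted outputs are nonpositive. For $j\le T$, the first $j$ of them have sum at most $-jL\eta\mathbf 1\le\sum_{k=s}^{s+j-1}h(z_k)$. Thus each window across the first junction is dominated by a window of $z$. The backward condition at $t$ treats the second junction in the same way. ∎

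We now apply these lemmas on nested intervals. Repeated use of turnpike estimates on shorter intervals also underlies Damm et al. (2014).

**Theorem 1.** Let Assumptions 1–3 hold. If $\delta\le c$, every optimal trajectory satisfies $|z_k|\le C\delta$ at $6T_0$ consecutive instants.

*Proof.* Since $\delta$ is small, $N/T$ is large. Choose intervals $I_1\subset\dots\subset I_{2m}\subseteq[0,N-1]$ with $m\ge cN/T$, where $I_1$ has $2T_0$ instants and $I_{j+1}$ extends $I_j$ by $3T$ instants on each side. Put $F_j:=T^{-1}\sum_{I_j}\rho_k\le C$.

Let $\theta:=(F_{j+1}-F_j)^{1/\omega}$. If $8\theta\le L^{-2}$, Lemma 1 gives $8\theta$-quiet instants $s<t$ in the two parts of $I_{j+1}\setminus I_j$. Optimality and Lemma 2 with $n=t-s$ give $\sum_{k=s}^{t-1}\ell(z_k)\le CT\theta$. Then (2) and (3) yield $F_j\le C\theta$. If $8\theta>L^{-2}$, the same bound follows from $F_j\le C$. Therefore

$$F_{j+1}\ge F_j\big(1+cF_j^{\omega-1}\big).$$

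Since $F_j$ is bounded, this implies $F_j^{1-\omega}-F_{j+1}^{1-\omega}\ge c$ whenever $F_j>0$. Summing over $j\in[m,2m-1]$ gives $F_m\le Cm^{-1/(\omega-1)}$, which also holds if $F_m=0$.

The interval $I_m$ contains at least $cm$ disjoint intervals of length $6T_0$. On one of them, $\sum\rho_k\le CTm^{-\omega/(\omega-1)}\le C\delta^\omega<1$. The assertion follows. ∎

## 4. Performance guarantees

The turnpike property lets us change the horizon by one step at small cost.

**Lemma 3.** Let Assumptions 1–3 hold and $\delta\le c$. There is $C_0=C_0(\omega,L)\ge1$ such that $|V_{n+1}(\chi)-V_n(\chi)|\le C_0\delta$ for all $\chi$ and all $n\ge N-1$.

*Proof.* Take an optimal trajectory of length $n$ or $n+1$. By Theorem 1, it satisfies $|z_k|\le\eta:=C\delta$ on an interval of length $6T_0$. Replace the $d+1$ central steps of this interval by $d+2$ or $d$ steps, respectively, using Assumption 3(b) with parameter $(d+2)L\eta$. The cost changes by at most $C\delta$.

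Consider a window that meets the new steps. Its retained instants differ from an old window in at most $d+2$ instants, all of which lie in the interval. Their outputs therefore sum to at most $(d+2)L\eta\mathbf 1$, which a single new step compensates. Hence the new trajectory is admissible. ∎

**Theorem 2.** Let Assumptions 1–3 hold and $\delta\le c$. Every closed-loop trajectory satisfies, for $0\le s<t$,

$$\sum_{k=s}^{t-1}\ell(z_k)\le V_N(\chi_s)-V_N(\chi_t)+C_0(t-s)\delta.\tag{4}$$

In particular, the *average loss* $\limsup_{t\to\infty}\frac1t\sum_{k<t}\ell(z_k)$ is at most $C_0\delta$.

*Proof.* Dynamic programming gives $\ell(z_k)=V_N(\chi_k)-V_{N-1}(\chi_{k+1})$. Apply Lemma 3, sum, and use $|V_N|\le CT$. ∎

## 5. Stability results

The errors in (4) can accumulate over many steps. The next theorem bounds their total effect.

**Theorem 3.** Let Assumptions 1–3 hold. If $R\le c$, the origin is practically asymptotically stable with radius $CR$.

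*Proof.* Small $R$ implies small $\delta$. Put $\theta:=(12LC_0\delta)^{1/\omega}$, so that $\delta\le\theta\le1/(8L^2)$. Divide the closed-loop time axis into blocks of length $6T$. A block is *good* if $\sum\rho_k\le T\theta^\omega$ on it, and *bad* otherwise.

*Part I: Values in good blocks.* Suppose $\chi$ can be steered admissibly to $\chi'$ in $n\le CT$ steps at cost at most $CT\theta$. Then Lemma 3 gives

$$V_N(\chi)\le V_{N+n}(\chi)+C_0n\delta\le V_N(\chi')+CT\theta.\tag{5}$$

Let $[t-3T,t+3T-1]$ be a good block, with midpoint $t$. By Lemma 1, $\sum|z_k|\le8T\theta$ on it, and there are $8\theta$-quiet instants $t_-\in[t-2T,t-T-1]$ and $t_+\in[t+T,t+2T-1]$.

To steer $\chi_t$ to $0$, follow the closed loop until $t_+$, join the zero trajectory by Lemma 2, and rest for $T$ steps. To steer $0$ to $\chi_t$, join the closed loop at $t_-$ and follow it until $t$. Thus (5) gives

$$|V_N(\chi_t)-V_N(0)|\le CT\theta.\tag{6}$$

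*Part II: Excursions.* By (2) and (4), any $q$ consecutive bad blocks satisfy $12LC_0T\delta q\le CT+6LC_0T\delta q$. Hence $q\le C/\delta$.

Let $s<t$ be the midpoints of successive good blocks, with $q$ bad blocks between them. Put $\Sigma:=\sum_{k=s}^{t-1}\rho_k\ge12LC_0T\delta q$. From (2)–(4) and (6),

$$\Sigma\le CT\theta+6LC_0T\delta(q+1)\le CT\theta+\Sigma/2.$$

So $\Sigma\le CT\theta\le CR^\omega<1$, and $|z_k|\le CR$ on $[s,t-1]$. Consequently $|\chi_k|\le CR$ for all $k\ge k_0:=CT/\delta$.

*Part III: Small initial states.* If $|\chi_0|\le\theta/T$, Assumption 3(b) with parameter $\theta$, followed by $T$ steps of rest, steers $\chi_0$ admissibly to $0$. By (5), $V_N(\chi_0)\le V_N(0)+CT\theta$. The estimate of Part II then also applies with $s=0$ and $t$ the first good midpoint. Hence $|\chi_k|\le CR$ for all $k\ge0$.

The assertion follows with $\beta(r,k):=\bar r\,(Tr/\theta)\,e^{k_0-k}$, where $\bar r>0$ bounds the norm on $\mathbb X\times\mathbb H$. ∎

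## 6. Worst-case examples

The examples have four pairs of outputs. A pair of the form $\langle t\rangle:=(t,-t)$ turns (1) into an equality and so forces a $T$-periodic signal. The pairs have the following roles.

- The first stores a small square wave that is cheaper to continue than to erase. Continuing it is cheap only while the plant waits or runs through a cycle.
- The second and third fix the timing of this cycle. The optimizer waits a few steps so that a reward falls at the end of the horizon. The closed loop therefore waits forever.
- The fourth lets the waiting controller slowly build up a debt, which it repays in a single step.

**Parameters:** Let $T\ge4$ and $M:=N/T\ge4$. Choose $0<a\le10^{-6}\min\{1,\delta\}$ and put

$$b:=a/1000,\qquad\epsilon:=\min\{a,\,10^{-6}M^{-1/(\omega-1)}\}.$$

Since $\omega\ge2$,

$$\epsilon\le a\le\min\{T^{1/\omega},M\}\,\epsilon,\qquad M\epsilon^{\omega-1}\le10^{-6},\qquad a^\omega\le b/1000.\tag{7}$$

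Let $K$ be either $1$ or a multiple of $T$, with

$$K\le\bar K:=\min\{N,\ 1/a,\ Ta^{1/\omega-1}\}.\tag{8}$$

The counter $j$ below is taken modulo $K$ and represented in $[0,K-1]$.

**The debt:** Put $g_{K-1}:=b(K-1)$ and $g_j:=0$ otherwise. For $K=1$, let $G_0=\gamma_0=0\in\mathbb R^2$.

For $K>1$, let $q:=\lfloor T/4\rfloor\ge T/7$. Let $\Pi_1$ and $\Pi_2$ be the sets of residues $[0,q-1]$ and $[2q,3q-1]$ modulo $T$. The $T$-periodic function $\phi_j:=\min\{1,\operatorname{dist}(j,\Pi_1)/q\}$ equals $0$ on $\Pi_1$ and $1$ on $\Pi_2$. For $i=1,2$, define

$$G_j:=bj\,(\phi_j,1-\phi_j),\qquad\gamma_{j,i}:=G_{j+1,i}-G_{j,i}-\begin{cases}bT/q,&j+1\in\Pi_i,\\0,&\text{otherwise.}\end{cases}$$

For either choice of $K$,

$$\sum_{k=j}^{j+T-1}\gamma_k\le0,\qquad\max_{0\le n<T}\sum_{k=j-n}^{j-1}\gamma_{k,i}=G_{j,i},\tag{9}$$

$$\gamma_{j,i}\le8bK/T,\qquad\gamma_{j,1}+\gamma_{j,2}\ge-g_j-7b.\tag{10}$$

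Indeed, for $K>1$ the first sum in (9) equals $G_{j+T}-G_j-bT\mathbf 1\le0$. The second is at most $G_{j,i}$ by telescoping, with equality for the smallest $n$ such that $j-n\in\Pi_i$. The bounds (10) follow from $|\phi_{j+1}-\phi_j|\le7/T$ and $\Pi_1\cap\Pi_2=\emptyset$.

**The system:** The state is $x\in[-1,1]^2$ and the input is $u=(v,\xi,y)\in[-1,1]^2\times[-1,1]\times[-T,1]^8$. We set

$$f(z)=v,\qquad h(z)=y=(y^1,y^2,y^3,y^4),\quad y^i\in\mathbb R^2.$$

Let $P_1=(\epsilon,0)$, $P_2=(-2a,0)$ and $P_3=(-\epsilon,0)$. Choose distinct *waiting states* $w_0,\dots,w_{K-1}\in\{2a,3a,\dots\}^2$ with $|w_j|\le a(\sqrt K+2)\le3\sqrt a$. Fix $\tau_0\in\{1,2,3\}$ and $r\in[1,T-2]$ such that

$$N-1\equiv\tau_0+r\pmod T.$$

We define finitely many points $e=(x,v,\xi,y)$, called *templates*. There is one for each bit $\sigma\in\{0,1\}$ and each type in the table. Each carries a label $\nu$ and a repayment $g$.

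| Type | $x\to v$ | $\nu$ | $y^4$ | $g$ |
|---|---|---|---|---|
| $\mathsf W_j$ | $w_j\to w_{j+1}$ | 0 | $\gamma_j$ | $g_j$ |
| $\mathsf E_j$ | $w_j\to P_1$ | 4 | $-G_j$ | $bj$ |
| $\mathsf A$ | $P_3\to P_1$ | 4 | 0 | 0 |
| $\mathsf S$ | $P_1\to P_1$ | 0 | 0 | 0 |
| $\mathsf B$ | $P_1\to P_2$ | 5 | 0 | 0 |
| $\mathsf C$ | $P_2\to P_3$ | 6 | 0 | 0 |
| $\mathsf S'$ | $P_3\to P_3$ | 0 | 0 | 0 |

All types have $y^1=\langle\epsilon(\sigma-\vartheta)\rangle$, where $\vartheta:=\lfloor T/2\rfloor/T$. The types $\mathsf W_j$ have $y^2=-6a\mathbf 1$ and $y^3=-\epsilon\mathbf 1$. All other types have

$$y^2=\langle a(\nu-15/T)\rangle,\qquad y^3=\langle\epsilon(\iota-r/T)\rangle,$$

where $\iota=1$ if $x=P_1$ and $\iota=0$ otherwise. We put $\xi=(bK)^{1/\omega}$ for $\mathsf W_{K-1}$ and $\xi=0$ otherwise.

The *price* $\pi(e)$ is $\epsilon^\omega+\nu a^\omega+g/100$, plus a surcharge $b$ for the types $\mathsf W_j$ and $\mathsf E_j$. The origin is one further template, with $\nu=g=\pi=0$. All templates lie in $\mathbb Z$. The stage cost is

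$$\ell(z):=\Phi(z)+\lambda(v)-\lambda(x),\qquad\Phi(z):=\min_e\{\pi(e)+|z-e|\},$$

where $\lambda(x):=\min\{0,x^{(1)}+a\}/250$ and $x^{(1)}$ is the first coordinate. Thus $\lambda(P_2)=-4b$, and $\lambda$ vanishes at all other template states.

**Closed-loop behavior:** Let $(\sigma_k)$ be any $T$-periodic bit sequence that alternates between $\lfloor T/2\rfloor$ ones and $\lceil T/2\rceil$ zeros. Let $\chi(j,\sigma)$ be the extended state with $x=w_j$ whose past output at time $k<0$ is that of $\mathsf W_{j+k}$ with bit $\sigma_k$.

For $\tau\in[0,5]$, let $z^\tau$ consist of the first $N$ templates of

$$\mathsf W_j\cdots\mathsf W_{j+\tau-1}\ \mathsf E_{j+\tau}\,\Omega\ \mathsf A\,\Omega\ \mathsf A\,\Omega\cdots,\qquad\Omega:=\mathsf S^{\,r-1}\,\mathsf B\,\mathsf C\,(\mathsf S')^{T-r-2},$$

with bit $\sigma_k$ at time $k$.

**Proposition 1.** Every optimal trajectory from $\chi(j,\sigma)$ equals $z^\tau$ for some $\tau\ge1$, and its first stage cost is at least $b$.

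*Proof. Part I: Candidates.* Each $z^\tau$ is admissible. The output $y^1$ is periodic with zero sum. The outputs $y^2,y^3$ are periodic with zero sum from time $\tau$ on, and their earlier values lie below the backward periodic extension. For $y^4$, use (9).

Let $Z(\tau)$ be the sum of the prices of $z^\tau$ plus the value of $\lambda$ at its final state. With $V:=V_N(\chi(j,\sigma))$, we have $V\le Z(\tau)$. The repayments of $z^\tau$ sum to a number in $[bj,b(j+\tau)]$, and its label sum is nonincreasing in $\tau$. The trajectory $z^{\tau_0}$ ends in $P_2$, whereas $z^0$ does not, because $0<\tau_0<T$. Hence

$$Z(\tau_0)-Z(0)\le3b+0.03b-4b<0.\tag{11}$$

Put $\bar\pi:=\epsilon^\omega+15a^\omega/T\le16\epsilon^\omega$. The labels of $z^{\tau_0}$ sum to at most $15(M+1)$, and its surcharges to at most $4b$. By (7),

$$V\le Z(\tau_0)\le N\bar\pi+bj/100+0.045\,b.\tag{12}$$

*Part II: Three counting bounds.* Let $z$ be optimal, and let $e_k$ attain the minimum in $\Phi(z_k)$. Put $\Delta_k:=|z_k-e_k|$ and $D:=\sum_k\Delta_k$. Then

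$$V=\sum_k\pi(e_k)+D+\lambda(x_N).\tag{13}$$

Let $n_0$ and $n_W$ count the zero templates and the $\mathsf W$-templates among the $e_k$. Let $\nu_k$ be the label of $e_k$. Let $\hat y_k$ be its output, extended by the history for $k<0$. For any union $U$ of disjoint windows, (1) gives

$$\sum_{k\in U}\hat y_k\le\sum_{k\in U,\,k\ge0}\Delta_k\mathbf 1\le D\mathbf 1.\tag{14}$$

*Zero templates.* The differences $\hat y^1_{k,1}-\epsilon(\sigma_k-\vartheta)$ vanish for $k<0$. Tiling backwards by windows, (14) bounds their partial sums by $D$ in modulus. On a run of equal bits $\sigma_k$ they have one sign, and each zero template contributes at least $\epsilon/3$ in modulus. So each run contains at most $6D/\epsilon$ zero templates. There are at most $2\lceil M\rceil+1\le3M$ runs, whence

$$n_0\le18MD/\epsilon,\qquad n_0\bar\pi\le288\cdot10^{-6}D.\tag{15}$$

*Labels.* Apply (14) to the second component of $\hat y^2$ on $[0,T\lfloor M\rfloor-1]$. Since $6+15/T\le10$,

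$$\sum_k\nu_k\ge\frac{15}{T}(N-n_0)-15-10n_W-D/a.\tag{16}$$

*Repayments.* Choose a window $[t-T,t-1]\subseteq[0,N-1]$ with at most $n_W/\lfloor M\rfloor$ templates of type $\mathsf W$. Fix $i\in\{1,2\}$. By (9), there is $k_i\in[1-T,0]$ with $\sum_{k=k_i}^{-1}\hat y^4_{k,i}=G_{j,i}$. Take $t_i\in[t-T+1,t]$ congruent to $k_i$ modulo $T$, and apply (14) to $[k_i,t_i-1]$.

On $[t_i,t-1]$, only $\mathsf W$-templates can have $\hat y^4_{k,i}>0$. By (8) and (10), they contribute at most $8bMn_W/\lfloor M\rfloor\le10bn_W$. Thus

$$\sum_{k=0}^{t-1}\hat y^4_{k,i}\le-G_{j,i}+D+10bn_W.$$

The two components of $y^4$ sum to at least $-g-7b$ for a $\mathsf W$-template, and to $-g$ for any other template. Adding over $i$ and using $g\ge0$ gives

$$\sum_{k=0}^{N-1}g(e_k)\ge bj-2D-27bn_W.\tag{17}$$

We also have $\lambda(x_N)\ge-4b-D/250$. Inserting this and (15)–(17) into (13), and using (7), yields

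$$V\ge N\bar\pi+bj/100-4.015\,b+0.97D+0.72\,bn_W.$$

Comparison with (12) gives

$$D\le5b=a/200,\qquad n_W\le5.\tag{18}$$

*Part III: The labels are those of a candidate.* The end state of $e_k$ and the initial state of $e_{k+1}$ differ by at most $\Delta_k+\Delta_{k+1}$. Each waiting state has distance at least $a$ from every other template state. By (18) and $x_0=w_j$, the sequence $(e_k)$ therefore begins with $\mathsf W_j\cdots\mathsf W_{j+\tau-1}\mathsf E_{j+\tau}$ for some $\tau\le5$. No type $\mathsf W$ or $\mathsf E$ occurs later.

The interval $[\tau+1,N-1]$ contains at least $\lfloor(N-6)/T\rfloor\ge M/3$ disjoint windows. By (7), one of them, $I$, satisfies $\sum_I\Delta_k\le3D/M<\epsilon$. Distinct template states have distance at least $\epsilon$, so the templates on $I$ form a path.

If one template on $I$ were zero, all would be. Since $I$ meets at most three runs, this would give $T\le18D/\epsilon<T$. So none is zero, and (14) with integrality gives $\sum_I\nu_k=15$ and $\sum_I\iota(e_k)=r$. Along a path, the nonzero labels occur in the cyclic order $4,5,6$, so each occurs exactly once. The path is therefore closed, and it is a rotation of $\mathsf A\,\Omega$.

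Put $\alpha_k:=\hat y^2_{k,1}$. Let $\tau\le k<k'<N$ with $k\equiv k'\pmod T$. Both $[k+1,k']$ and $[k,k'-1]$ are unions of disjoint windows on which the two components of $\hat y^2$ are opposite. Subtracting the two sums in (14) gives $|\alpha_{k'}-\alpha_k|\le2D<a/4$.

Since $T\ge4$, the values of $\alpha$ for different labels are at least $a/4$ apart. This includes the value $0$ of the zero template. Hence $(\nu_k)$ is $T$-periodic on $[\tau,N-1]$. As $\nu_\tau=4$, it is the label sequence of $z^\tau$.

*Part IV: Exactness.* The prices of $(e_k)$ now agree with those of $z^\tau$, except that each zero template saves $\epsilon^\omega$. The template $e_{N-1}$ ends in $P_2$ exactly when $z^\tau$ does. By (13) and (15),

$$Z(\tau)\ge V\ge Z(\tau)+D-n_0\epsilon^\omega-D/250\ge Z(\tau)+D/2.$$

Thus $D=0$ and $V=Z(\tau)$. The partial sums used for (15) vanish, so all bits are correct and $z=z^\tau$. By (11), $\tau\ne0$. Finally, $\ell(z_0)=\pi(e_0)\ge b$. ∎

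**Theorem 4.** For every $\omega\ge2$ there are $L_\omega\ge1$ and $c_\omega>0$ with the following property. For all $T\ge4$ and $N\ge4T$ there are two problems with three states, eight outputs, linear $f$ and $h$, a box $\mathbb Z$, and a piecewise linear $2$-Lipschitz cost. Both satisfy Assumptions 1–3 with $L=L_\omega$, as well as Assumptions 1–6 of [RKA]. Each has an initial state from which the closed loop is unique, and:

1. In the first problem, the closed loop satisfies $\ell(z_k)\ge c_\omega\min\{1,\delta\}$ for all $k$. Moreover, every optimal prediction from this initial state satisfies $|z_k|\ge c_\omega\min\{1,\delta\}$ at least once in any $T$ consecutive instants.
2. In the second problem, the closed loop satisfies $|x_k|\ge c_\omega\min\{1,R\}$ for infinitely many $k$.

*Proof. Part I: Assumptions 1–3.* In this proof, constants depend only on $\omega$. By (7), (8) and (10), the templates satisfy:

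- $|e|\le15\epsilon$ for the types $\mathsf S$ and $\mathsf S'$;
- $|e|\le6a$ for the types $\mathsf A$, $\mathsf B$ and $\mathsf C$;
- $|e|\le Ca^{1/\omega}+g+\xi$ with $\xi^\omega\le g+b$ for the types $\mathsf W_j$ and $\mathsf E_j$.

Since $\rho(s+t)\le2^\omega(\rho(s)+\rho(t))$, we obtain $\rho(|e|)\le C\pi(e)$ in each case. It follows that $c_1\rho(|z|)\le\Phi(z)\le|z|$ for some $c_1=c_1(\omega)>0$.

Append a third state $x'\in[-1,1]$ with $x'_{k+1}=\xi_k$. It affects neither the cost nor admissibility, so Proposition 1 remains valid. Assumption 2 holds with $\bar\lambda=0$ and storage function $\lambda(x)+\frac{c_1}2\rho(|x'|)$. Assumption 1 is immediate.

For Assumption 3(a), let $h^+\le1$ be the largest positive entry of $H$, or $0$ if there is none. Apply $(v,\xi,y)=(0,0,-(T-1)h^+\mathbf 1)$ once and the zero input afterwards. This is admissible and costs at most $2T$. Assumption 3(b) holds with $d=1$, because the next state and the output are independent inputs.

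*Part II: The assumptions of [RKA].* Their Assumptions 1 and 2 (continuity and strict dissipativity) have just been verified. Their Assumption 3 (asymptotic controllability) follows from the control used for 3(a), whose costs vanish after one step.

Their Assumption 4 asks for a connection close to a reference trajectory, given endpoint errors and one-sided history errors of size at most $\zeta$. Copy $T$ reference inputs, set the last $(v,\xi)$ to the target state, and lower each component of $y$ by $T\zeta$, saturating at $-T$. A component of (1) containing a saturated entry holds because $y\le\mathbf 1$. In any other affected window sum, the decrease of at least $T\zeta$ outweighs an increase of at most $(T-1)\zeta$.

Their Assumptions 5 and 6 require a polynomial lower bound on $\rho$ over $\mathbb Z$ and a sufficiently small upper bound on sums of $-\bar\lambda^\top h$. The first holds by compactness, and the second because $\bar\lambda=0$.

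*Part III: Lower bounds.* By Proposition 1, the MPC scheme moves $\chi(j,\sigma)$ to $\chi(j+1,\sigma_{\cdot+1})$. The closed loop thus runs through $\mathsf W_0,\dots,\mathsf W_{K-1}$ forever. It pays at least $b$ per step, and $x'=(bK)^{1/\omega}$ once in every $K$ steps.

For the first problem, take $a=10^{-6}\min\{1,\delta\}$ and $K=1$. This gives the cost bound. Any $T$ consecutive steps of $z^\tau$ contain a template of type $\mathsf W$, $\mathsf E$ or $\mathsf B$, whose norm is at least $2a$.

For the second problem, take $a=10^{-6}\min\{\delta,1/T\}$. Then $\bar K\ge T$, so we can choose $K=T\lfloor\bar K/T\rfloor\ge\bar K/2$. From $\delta\ge T/N$ we get $aN\ge10^{-6}$. Therefore

$$aK\ge\tfrac12\min\{aN,\,1,\,Ta^{1/\omega}\}\ge\tfrac12\,10^{-6}\min\{1,T\delta^{1/\omega}\},$$

which gives $(bK)^{1/\omega}\ge c_\omega\min\{1,R\}$. ∎

**Corollary 1.** Fix $\omega\ge2$ and $L\ge L_\omega$, and let $T\ge4$ and $0<\varepsilon\le c$. Consider all problems satisfying Assumptions 1–3. Let $N_{\rm perf}$ be the least horizon from which on all of them have average loss at most $\varepsilon$. Define $N_{\rm stab}$ in the same way for practical asymptotic stability with radius $\varepsilon$. Up to factors depending only on $\omega$ and $L$,

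$$N_{\rm perf}\asymp\frac{T^{2-1/\omega}}{\varepsilon^{\omega-1}},\qquad N_{\rm stab}\asymp\frac{T^{\omega^2-\omega+2-1/\omega}}{\varepsilon^{\omega^2(\omega-1)}}.$$

*Proof.* Solve $\delta\asymp\varepsilon$ and $R\asymp\varepsilon$ for $N$, and apply Theorems 2–4. ∎

**Remark 1.** In the examples, the terminal constraint $\chi_N=0$ is feasible from every state as soon as $N\ge T$. With this constraint, the shifting argument of Angeli et al. (2012) gives zero average loss. The superlinear horizon is therefore a cost of omitting terminal conditions.

## 7. Conclusion

Under Assumptions 1–3, we determined the worst-case turnpike radius, average loss and stability radius of transient average constrained EMPC without terminal conditions, up to constants and whenever these quantities are small. For quadratic dissipation and a fixed small accuracy, the horizon must grow like $T^{3/2}$ for performance and like $T^{7/2}$ for stability. The gap arises because the memory of the constraints can collect many small errors and release them at once.

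The examples depend on $T$ and $N$, and their constants have not been optimized. They do not exclude better rates for convex costs, for uniformly smooth costs, or for a single average constraint.

## References

Angeli, D., Amrit, R., and Rawlings, J.B. (2012). On average performance and stability of economic model predictive control. *IEEE Trans. Automat. Control*, 57(7).

Damm, T., Grüne, L., Stieler, M., and Worthmann, K. (2014). An exponential turnpike theorem for dissipative discrete time optimal control problems. *SIAM J. Control Optim.*, 52(3).

Grüne, L. (2013). Economic receding horizon control without terminal constraints. *Automatica*, 49(3).

Grüne, L., Pannek, J., Seehafer, M., and Worthmann, K. (2010). Analysis of unconstrained nonlinear MPC schemes with time varying control horizon. *SIAM J. Control Optim.*, 48(8).

Grüne, L. and Stieler, M. (2014). Asymptotic stability and transient optimality of economic MPC without terminal conditions. *J. Process Control*, 24(8).

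Müller, M.A., Angeli, D., and Allgöwer, F. (2014). Transient average constraints in economic model predictive control. *Automatica*, 50(11).

Müller, M.A. and Grüne, L. (2016). Economic model predictive control without terminal constraints for optimal periodic behavior. *Automatica*, 70.

[RKA] Rosenfelder, M., Köhler, J., and Allgöwer, F. (2020). Stability and performance in transient average constrained economic MPC without terminal constraints. *IFAC World Congress*. arXiv:1911.03210.

Schwenkel, L., Hadorn, A., Müller, M.A., and Allgöwer, F. (2022). Linearly discounted economic MPC without terminal conditions for periodic optimal operation. arXiv:2205.03118.
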